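# The High-Frequency Graph Fourier Basis Is Localized: Anderson Localization for Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral graph learning treats Laplacian eigenvectors as waves that extend over the whole graph. Guo et al. (2025) question this picture, reporting that high-frequency eigenvectors of meshes and citation graphs occupy few vertices. We prove that this happens in the unweighted random geometric graph, in every dimension.

There are two main results. (1) In $\mathbb R^d$, the Laplacian almost surely has pure point spectrum at high frequency, with a basis of exponentially decaying eigenvectors. This holds at every mean degree for the combinatorial Laplacian, and at large mean degree for the normalized one. As the degree grows, the localized range extends down to the highest frequency that a plane wave can have. (2) For $n$ points sampled from a closed manifold, this whole range has an orthonormal eigenbasis whose members each concentrate on polylogarithmically many vertices. Hence **no bounded filter, however expressive, carries a signal far through these frequencies**. The two usual tools for proving localization, the Wegner estimate and unique continuation, are both false for this model. We replace them by an integer index that decreases as the randomness is revealed.

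## 1. Introduction

The name "graph Fourier basis" is best justified for graphs sampled from a manifold. There, the first eigenvectors approximate the first Laplace–Beltrami eigenfunctions. Guo et al. (2025) argue that intuition from these low frequencies has been carried over to high frequencies without justification. Their evidence is experimental. It leaves open whether localization is an accident of particular data or a law of sampled graphs.

The question is one of Anderson localization, with the graph itself as the only source of disorder. Two features of this disorder obstruct the standard proofs:

- **The spectrum has atoms.** The Laplacian is an integer matrix, and certain eigenvalues recur at a positive density of locations. The probability of an eigenvalue in a short interval need not be small.
- **Eigenvectors can vanish abruptly.** Some have finite support. An eigenvalue therefore need not react to any change made at a distance.

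In this paper, we overcome both obstacles. We give up on keeping eigenvalues away from a given frequency, and show only that a region stops resonating *as seen from outside*. This is measured by an integer, which we call the *charge* of the region. Wrapping the region in typical material never increases its charge, and has a definite chance of decreasing it. Section 3 states the theorems, Section 4 explains the mechanism and the consequence for filters, and Appendix B contains the proofs.

## 2. Background

### 2.1. Background of Spectral Graph Learning

**Graph Fourier basis.** Let $\mathbf A$ and $\mathbf D$ be the adjacency and degree matrices. We write $\mathbf H$ for either $\mathbf L=\mathbf D-\mathbf A$ or $\hat{\mathbf L}=\mathbf D^{-1/2}\mathbf L\mathbf D^{-1/2}$, deleting isolated vertices in the second case. A graph Fourier basis is an orthonormal eigenbasis of $\mathbf H$, and a filter is a matrix $h(\mathbf H)$. On an infinite, locally finite graph, $\mathbf L$ is essentially self-adjoint on finitely supported functions (Wojciechowski, 2008), and we use its closure.

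**Localization.** For a unit vector, put $\mathrm{loc}(u)=\sum_xu(x)^4$. This is of order $1/n$ for a classical Fourier mode on $n$ points.

### 2.2. Random Geometric Graphs

**The model.** Let $X$ be $\mathbb R^d$, or a closed connected $d$-dimensional Riemannian manifold $M$ with all distances divided by a small radius $r$. Let $\omega_d$ be the volume of the Euclidean unit ball. The vertices form a Poisson process on $X$ of intensity $\varrho=\kappa/\omega_d$, and two vertices are joined when their distance is at most $1$. Thus $\kappa$ is the mean degree. On $M$, we write $n$ for the expected number of points.

**The plane-wave band.** In $\mathbb R^d$, averaging $\mathbf L$ over the positions of the neighbors gives a convolution operator. It is diagonalized by plane waves, and its spectrum is $[0,\lambda_*\kappa]$, where
$$\lambda_*=1-\min_{\xi\in\mathbb R^d}\frac1{\omega_d}\int_{|x|\le1}\cos(\xi\cdot x)\,dx .$$
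For $\hat{\mathbf L}$ the corresponding band is $[0,\lambda_*]$. Numerically, $\lambda_*\approx1.132$ for $d=2$ and $\lambda_*\approx1.086$ for $d=3$.

## 3. On the Localization of the Graph Fourier Basis

### 3.1. The Concern

Sampling creates eigenvalues above the plane-wave band. A vertex of large degree gives a test vector with a large Rayleigh quotient for $\mathbf L$. Alternating signs on a path of $j$ vertices of degree two give the quotient $2-1/j$ for $\hat{\mathbf L}$. Both patterns occur at positive density, so they produce order $n$ eigenvalues.

A single such defect traps an eigenvector. A large graph, however, contains many copies of each defect, with nearly equal eigenvalues. In a periodic arrangement they would combine into extended waves. We must show that randomness prevents this at every length scale.

### 3.2. Previous discussions

**Observations.** Localized Laplacian eigenvectors were reported by McGraw & Menzinger (2008) and Guo et al. (2025), and studied numerically on random geometric graphs by Schaefer & Drossel (2026). Nyberg et al. (2015) describe finitely supported eigenvectors created by local symmetries. Those examples give no control over the remaining eigenvectors. Convergence theorems such as García Trillos et al. (2020) and Wahl (2024) concern the low end of the spectrum.

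**Random graphs.** Alt et al. (2024) prove a localized phase for the adjacency matrix of Erdős–Rényi graphs of diverging degree. These graphs are locally tree-like, whereas geometric graphs have cycles at every scale.

**Random potentials.** Classical multiscale analysis (Fröhlich & Spencer, 1983; von Dreifus & Klein, 1989) requires a regular distribution of the potential. Bernoulli and Poisson potentials were treated through quantitative unique continuation (Bourgain & Kenig, 2005; Germinet et al., 2007; Ding & Smart, 2020; Li & Zhang, 2022). We borrow from Bourgain and Kenig the idea of keeping variables unrevealed for later scales.

Closest in spirit is Imbrie (2021), who removes resonances using successively more distant sites, for lattice potentials with many discrete values. Liu et al. (2026) treat a hierarchical Bernoulli model in a related way. Both use the lattice to bound eigenfunctions from below. We know of no earlier proof of localization on a spectral interval for a percolating random geometric graph.

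### 3.3. Main Theorems

Fix $0<\varepsilon<2-\lambda_*$. Let $N_0$ be a sufficiently large constant, depending only on $\varepsilon$ and on $d$ or $M$. Define the **high band**
$$J=\begin{cases}\big[\max\{(\lambda_*+\varepsilon)\kappa,\;N_0\},\ \infty\big)&\text{for }\mathbf H=\mathbf L,\text{ with any }\kappa>0,\\[2pt] [\lambda_*+\varepsilon,\ 2]&\text{for }\mathbf H=\hat{\mathbf L},\text{ with }\kappa\ge N_0.\end{cases}$$

**Theorem 3.1** (Anderson localization). *Let $X=\mathbb R^d$. Almost surely, the spectrum of $\mathbf H$ in $J$ is pure point, and the corresponding spectral subspace has an orthonormal basis of exponentially decaying eigenvectors.*

**Theorem 3.2** (Sampled manifolds). *Fix $M$ and $\kappa$, and let $r\to0$. There are $c,C>0$ such that, with probability tending to one, some graph Fourier basis has the following property. Each basis vector $u$ with eigenvalue in $J$ has a center $z_u$ such that*
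$$|u(x)|\le e^{-c\,\mathrm{dist}(x,z_u)}\qquad\text{whenever }\mathrm{dist}(x,z_u)\ge(\log n)^C .$$
*Moreover, $\mathrm{loc}(u)\ge(\log n)^{-C}$.*

*Remark* 3.3. The theorems cover the entire graph, including the infinite or giant component. A choice of basis is needed because distant, finitely supported eigenvectors can share an eigenvalue and be mixed. For a simple eigenvalue there is no choice to make.

*Remark* 3.4. For large $\kappa$, the band $J$ contains every frequency beyond the plane-wave band, up to the margin $\varepsilon$.

## 4. On the Barrier to Long-Range Propagation

### 4.1. The Concern

Suppose two adjacent vertices $x,y$ have the same other neighbors. Then $\delta_x-\delta_y$ is an eigenvector of $\mathbf L$ with eigenvalue $\deg(x)+1$. At such a frequency, the resolvent of a large box typically does not exist. The same phenomenon is known in quantum percolation (Chayes et al., 1986). A proof that is uniform over frequencies therefore cannot rest on bounds for resolvent norms.

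### 4.2. The Charge of a Region

Fix $\lambda\in J$. The quadratic form of $\lambda-\mathbf H$ is positive on typical parts of the graph, and fails to be positive only near rare defects.

**Charge.** Consider the solutions of the eigenvalue equation inside a region, with arbitrary boundary values. The charge is the largest dimension of a space of solutions on which the region's share of the form is negative. Eigenvectors supported inside the region have zero energy and do not contribute.

**Discharge.** Enlarge the region by a thick typical layer. A solution can keep negative energy only by decaying exponentially across the layer. If the charge does not drop, this happens in every negative direction at once. We show that adding or deleting one suitable vertex then destroys the coincidence (Proposition B.3).

The argument compares a solution on the two sides of one layer. It never compares it with its size deep inside the region, so unique continuation is not needed. Repeating it over many layers removes all the charge with high probability.

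### 4.3. Consequence for Spectral Filters

**Corollary 4.1.** *In the setting of Theorem 3.2, the following holds with probability tending to one, simultaneously for all functions $h$ with $|h|\le1$ that vanish outside $J$:*
$$|h(\mathbf H)_{xy}|\le e^{-c\,\mathrm{dist}(x,y)}\qquad\text{whenever }\mathrm{dist}(x,y)\ge(\log n)^C .$$

*Remark* 4.2. No bound on the order or Lipschitz constant of $h$ is assumed, and $h$ may depend on the graph. Guo et al. (2025) observe that stability considerations discourage sharp filters. In the high band, even an arbitrarily sharp filter creates no long-range interaction.

## 5. Conclusion

Random sampling alone localizes the high-frequency graph Fourier basis. No curvature, nonuniform density or random edge weight is required. The proof replaces estimates on eigenvalue probabilities by a monotone index, and it works in every dimension.

## 6. Alternative Views

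One may regard the plane-wave band as the only part of the spectrum that deserves a Fourier interpretation. Our results are consistent with that view, and we prove nothing inside the band. The high band holds a positive fraction of the eigenvalues, but the fraction is small at large degree. We also do not treat $\hat{\mathbf L}$ at small mean degree, or deterministic meshes.

## A. Notations

| Notation | Description |
|---|---|
| $N,\ \mathbf M$ | $N=\lambda$, $\mathbf M=\mathbf I$ for $\mathbf L$; $\ N=\kappa$, $\mathbf M=\mathbf D$ for $\hat{\mathbf L}$ |
| $K(\psi,\psi')$, $K(\psi)$ | Bilinear and quadratic forms of a symmetric matrix $K$ |
| $\Vert\psi\Vert_W$ | $\ell^2$ norm of $\psi$ on the set $W$ |
| $B(z,t)$ | Ball in $X$, or the set of vertices in it |
| $c,C$ | Positive constants depending only on $\varepsilon$ and on $d$ or $M$ |

In both cases $N\ge N_0$ and $\kappa\le N$. On a manifold, $r$ is small enough that balls of any fixed radius used below are as close to Euclidean as required.

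## B. Proof

In Sections B.1–B.5, the frequency $\lambda\in J$ is fixed.

### B.1. Switches, Cells and Local Forms

**Sampling in two stages.** We first sample an *environment* of candidate points, each either *fixed* or a *switch*. Each switch $y$ then receives an independent bit $\sigma_y$. Set $\sigma_y=1$ at fixed points. The vertices of the graph are the *present* candidates, those with $\sigma_y=1$.

- For $\mathbf L$, all candidates are switches. Their intensity is $\varrho/(1-\eta)$, and $\mathbb P(\sigma_y=1)=1-\eta$. Here $\eta\in(0,\frac12)$ satisfies $(1-\eta)^2(\lambda_*+\varepsilon)\ge\lambda_*+\varepsilon/2$.
- For $\hat{\mathbf L}$, fixed points have intensity $(1-\zeta/4)\varrho$, switches have intensity $\zeta\varrho/2$, and the bits are fair. The small constant $\zeta$ is chosen below.

In both cases the present points are Poisson of intensity $\varrho$. Join candidates at distance at most $1$, and define a matrix $K$ on candidates as follows.

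- For $\mathbf L$, let $K=\mathbf I-\mathbf L/\lambda$, with absent candidates treated as isolated. Let $K^0$ be its value when all bits are $1$.
- For $\hat{\mathbf L}$, let $K_{xx}=(\lambda-1)\deg(x)/\kappa$, where $\deg(x)$ counts present neighbors, and let $K_{xy}=\sigma_x\sigma_y/\kappa$ for neighbors $x,y$. Let $K^0$ be its value when all switches are absent.

The matrix $K$ does not couple absent to present candidates, and on the latter it equals $(\lambda\mathbf M-\mathbf L)/N$. Also
$$K=K^0+\sum_ek_e,$$
where $e$ runs over candidate edges with a switch endpoint. The form $k_e$ involves only the values and bits at the ends of $e$. For $\mathbf L$ it is $k_{xy}(\psi)=(1-\sigma_x\sigma_y)(\psi(x)-\psi(y))^2/\lambda\ge0$.

**Cells.** Fix a maximal $R$-separated subset of $X$, with $R\ge2$, and call its points *cells*. Two cells are adjacent if their distance is at most $12R$. At most $At^d$ cells lie within $t\ge1$ steps of a given cell, where $A$ does not depend on $R$ or $r$.

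Let $U_a$ be the set of switches in $B(a,3R)$. Let $V_a$ consist of all candidates in $B(a,3R)$ and all candidate neighbors of $U_a$. If $V_a$ meets $V_{a'}$, then $a,a'$ are equal or adjacent. The *data* of $a$ are the environment and bits in $B(a,6R)$. Nonadjacent cells have their data in disjoint regions.

**Lemma B.1.** *For suitable constants $g,R$ and every sufficiently small $\zeta$, there is a decomposition $K^0=\sum_aK_a$, with $K_a$ supported on $V_a$, and a classification of cells as tame or wild. Both $K_a$ and the class of $a$ depend only on the environment in $B(a,6R)$. A cell is wild with probability at most $Ce^{-cN}$. If $a$ is tame, then:*

1. *$|V_a|\le CN$, and $2g\le K_a\le5$ on $\ell^2(V_a)$;*
2. *for all bits, any sum of forms $k_e$ over edges with an endpoint in $U_a$ lies between $-g$ and $1$ on $\ell^2(V_a)$.*

*Proof.* Partition $X$ into pieces of diameter at most $\zeta$ and volume at least $c\zeta^d$. Call a point set *$\kappa'$-regular at $a$* if each piece $P$ meeting $B(a,5R)$ contains $(1\pm\zeta)\varrho'|P|$ points, where $\varrho'=\kappa'/\omega_d$. For such a set, degrees in $B(a,4R)$ are $(1+O(\zeta))\kappa'$. On functions supported there, its adjacency matrix satisfies
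$$\mathbf A\ge-(\lambda_*-1+O(\zeta))\kappa'-1. \tag{1}$$
To see this, divide each piece into equal parts $P_x$, one for each of its points, and put $\Psi=\psi(x)/(\varrho'|P_x|)$ on $P_x$. By Plancherel's theorem in normal coordinates,
$$\varrho'^2\iint_{\mathrm{dist}(s,s')\le1}\Psi(s)\Psi(s')\ge-(\lambda_*-1+O(\zeta))\kappa'\|\psi\|^2 .$$
The matrix of the left side has entries in $[0,1]$. It agrees with $\mathbf A+\mathbf I$ except at pairs whose distance is $1+O(\zeta)$, and each row has $O(\zeta\kappa')$ such pairs. The Schur test gives (1).

For $\mathbf L$, call $a$ tame if the Laplacian of the candidate graph induced on $B(a,4R)$ has norm at most $(1-\eta)\lambda$. Adding points only increases this norm, so in bounding the probability of wildness we may take $\kappa=\lambda/(\lambda_*+\varepsilon)$. Regularity with $\kappa'=\kappa/(1-\eta)$ then implies tameness by (1), and Chernoff's inequality applies. Property 2 is immediate. The bound on $|V_a|$ holds because sets of diameter $1$ are cliques.

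For $\hat{\mathbf L}$, call $a$ tame if the fixed points are $\kappa$-regular at $a$, and each piece $P$ meeting $B(a,5R)$ has between $1$ and $\zeta\varrho|P|$ switches. Chernoff's inequality applies again, and $|V_a|\le CN$. Each candidate in $V_a$ has $O(\kappa)$ neighbors, of which $O(\zeta\kappa)$ are switches. Hence the sums in property 2 have norm $O(\sqrt\zeta)$.

In either case, for tame $a$, we have $K^0\ge\varepsilon_1$ on functions supported in $B(a,2R)$, with $\varepsilon_1=\min(\eta,\varepsilon/2)$. The absolute row sums of $K^0$ on $B(a,3R)$ are at most $3$.

We now use the IMS localization formula. Choose $O(1/R)$-Lipschitz functions $\chi_a$ supported in $B(a,2R)$, with $\sum_a\chi_a^2=1$. Let $\nu(x)\le A$ count the sets $V_a$ containing $x$. Put $g=\varepsilon_1/(3A)$ and
$$K_a=\tfrac12(\chi_a^2K^0+K^0\chi_a^2)+3g(\mathbf 1_{V_a}-\nu\chi_a^2).$$
These sum to $K^0$. The first term differs from $\chi_aK^0\chi_a$ by the matrix with entries $\frac12K^0_{xy}(\chi_a(x)-\chi_a(y))^2$. For tame $a$ and large $R$, this has norm at most $g$. Therefore $K_a\ge\chi_a(K^0-3gA)\chi_a+2g\ge2g$ on $V_a$, and $K_a\le5$. ∎

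### B.2. The Charge

Let $S$ be a finite set of cells, and put $V(S)=\bigcup_{a\in S}V_a$. Its *boundary* $\partial S$ consists of the points of $V(S)$ that also lie in some $V_a$ with $a\notin S$. The other points of $V(S)$ form its *interior* $S^\circ$.

Say that $S$ *exposes* a switch if the switch lies in no $U_a$ with $a\notin S$. Define $K_S$ as $\sum_{a\in S}K_a$ plus all $k_e$ whose switch endpoints are all exposed by $S$. This form is supported on $V(S)$, depends only on bits exposed by $S$, and has the same rows as $K$ on $S^\circ$. Put
$$\mathcal H(S)=\{\psi\in\mathbb R^{V(S)}:K_S\psi=0\text{ on }S^\circ\}.$$
The **charge** $q(S)$ is the largest dimension of a subspace of $\mathcal H(S)$ on which $K_S$ is negative definite. A member of $\mathcal H(S)$ vanishing on $\partial S$ has zero energy, so
$$q(S)\le|\partial S|. \tag{2}$$

Fix a set $\mathcal E$ of cells containing all wild cells. Its connected components are *islands*. A finite island is *neutral* if its charge is zero. Call $S$ *closed* if no cell of $\mathcal E\setminus S$ is adjacent to it.

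The cells outside a closed set $S$ and adjacent to it form its *rim*. They are tame. Let $W(S)\supset\partial S$ be the union of their sets $V_a$. The *enlargement* $S^+$ consists of $S$, its rim, and all islands adjacent to its rim. It is again closed. Write $S_i$ for the $i$-fold enlargement of $S$, and put $b=6A$.

**Lemma B.2.** *Let $S\subset S'$ be finite closed sets, with $S$ possibly empty.*

*(a) With $I$ ranging over the islands in $S'\setminus S$,*
$$K_{S'}(\psi)\ge K_S(\psi)+\sum_IK_I(\psi)+g\sum_{a\in S'\setminus(S\cup\mathcal E)}\|\psi\|_{V_a}^2 . \tag{3}$$
*If these islands are neutral, then $q(S')\le q(S)$.*

*(b) If $S'=S^+$ and these islands are neutral, every $\psi\in\mathcal H(S^+)$ satisfies $\|K_S\psi\|\le b\|\psi\|_{W(S)}$ and*
$$|K_S(\psi)|\le b\|\psi\|_{W(S)}^2\le\frac bg\big(K_{S^+}(\psi)-K_S(\psi)\big). \tag{4}$$

*Proof.* (a) For an edge $e$, the cells $a$ such that $U_a$ contains an endpoint of $e$ are pairwise adjacent. Suppose $k_e$ is counted in $K_{S'}$ but not in $K_S$ or any $K_I$. Then one of these cells lies in $S'\setminus(S\cup\mathcal E)$. Assign $k_e$ to that cell and apply Lemma B.1 to get (3).

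Members of $\mathcal H(S')$ restrict to members of $\mathcal H(S)$ and $\mathcal H(I)$. So if the islands are neutral, a negative subspace for $S'$ restricts injectively to a negative subspace for $S$.

(b) The vector $K_S\psi$ is supported on $\partial S\subset(S^+)^\circ$, where it equals $-(K-K_S)\psi$. Every term of $K-K_S$ touching $\partial S$ can be assigned to a rim cell. The terms assigned to one cell have total norm at most $6$, and the sets $V_a$ overlap at most $A$ times. This proves the bound on $\|K_S\psi\|$ and the first inequality in (4). The second follows from (3). ∎

### B.3. Discharge

**Proposition B.3.** *Let $S$ be finite and closed, with $q(S)>0$. Let $w\ge C\log(N|\partial S|)$, and suppose all islands in $S_w\setminus S$ are neutral. Fix the environment and the bits exposed by $\mathcal E\cup S$, and sample the remaining bits. Then*
$$\mathbb P\big(q(S_w)<q(S)\big)\ge c/N .$$

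*Proof.* Write $q=q(S)$. Let $\Sigma$ be the set of bit configurations with $q(S_w)=q$. Only finitely many bits matter, and we may assume $\Sigma\ne\emptyset$. The forms $K_S$ and $K_I$, and the spaces $\mathcal H(S)$ and $\mathcal H(I)$, do not depend on the sampled bits.

**Step 1: one decaying solution for each configuration.** For $\sigma\in\Sigma$, choose a $q$-dimensional negative subspace $Z_\sigma\subset\mathcal H(S_w)$. Fix $\sigma_0\in\Sigma$, and let $\mathcal P\subset\mathcal H(S)$ be the $K_S$-orthogonal complement of the restriction of $Z_{\sigma_0}$. Then $\mathcal P$ has codimension $q$, and $K_S\ge0$ on $\mathcal P$ by maximality of $q$. Thus the restriction of every $Z_\sigma$ is a complement of $\mathcal P$.

Fix $\phi\in Z_{\sigma_0}$ with $K_S(\phi)=-1$. Let $\psi_\sigma$ be the member of $Z_\sigma$ whose restriction lies in $\phi+\mathcal P$. Then
$$K_S(\phi,\psi_\sigma)=-1,\qquad -1\le K_S(\psi_\sigma)\le K_{S_1}(\psi_\sigma)\le\dots\le K_{S_w}(\psi_\sigma)<0 .$$
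By (4), the absolute values of these energies shrink by at least the factor $1-g/b$ at each step. This is the familiar hole-filling argument, and it gives
$$\|\psi_\sigma\|^2_{W(S_i)}\le g^{-1}(1-g/b)^i\qquad(0\le i<w). \tag{5}$$
The vector $f=K_S\phi$ is supported on $\partial S$ and does not depend on $\sigma$. Since $\phi=\psi_{\sigma_0}$, we have
$$\langle f,\psi_\sigma\rangle=-1,\qquad\|f\|\le b/\sqrt g,\qquad\|\psi_\sigma\|_{\partial S}\le1/\sqrt g . \tag{6}$$

**Step 2: comparing two configurations.** Let $a$ be a rim cell of $S$, and let $y\in U_a$. The bit of $y$ is among those being sampled. Suppose that both $\sigma$ and its flip $\sigma^y$ lie in $\Sigma$.

Let $\psi,\psi'$ be their solutions, and let $Q,Q'$ be their forms $K_{S_{w-1}}$. We may assume $w\ge3$, so $\Delta=Q'-Q$ is the full change in $K$ caused by the flip. It is supported on $V_a$. Put $\delta=(b/g)(1-g/b)^{w-1}$.

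By Lemma B.2(b) and (5), both $|Q(\psi,\chi)|$ and $|Q'(\psi',\chi)|$ are at most $\delta$ for $\chi\in\{\psi,\psi'\}$. The difference $\xi=\psi-\psi'$ restricts to a member of $\mathcal P$, and to a member of $\mathcal H(I)$ for each absorbed island. So (3) gives $Q(\xi),Q'(\xi)\ge g\|\xi\|_{V_a}^2$. Expanding these forms yields
$$|\Delta(\psi,\psi')|\le2\delta,\qquad g\|\xi\|_{V_a}^2\le4\delta+\min\{\Delta(\psi,\xi),\Delta(\psi',\xi)\}. \tag{7}$$
The next two steps deduce the following claim:
$$\text{if }\sigma\in\Sigma\text{ and }\sigma^y\in\Sigma\text{ for all }y\in U_a,\text{ then }\|\psi_\sigma\|_{V_a}^2\le CN^2\delta. \tag{8}$$
Note that $K\psi_\sigma=0$ on $V_a$. In particular, $\psi_\sigma$ vanishes at the absent candidates there.

**Step 3: proof of (8) for $\mathbf L$.** Each $x\in V_a$ equals or neighbors some $y\in U_a$. Label the two configurations so that $y$ is absent in the primed one. Then $\Delta\ge0$, and (7) gives
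$$\Delta(\psi')+g\|\xi\|^2_{V_a}\le6\delta.$$
Since $\psi'(y)=0$, we have $\psi'(x)^2\le\lambda\Delta(\psi')$. Thus $\psi'(x)^2$ and $\psi(x)^2$ are both $O(N\delta)$. Summing over $V_a$ gives (8).

**Step 4: proof of (8) for $\hat{\mathbf L}$.** Now $\Delta$ is indefinite, and we must choose $y$. Write $\psi=\psi_\sigma$. For a candidate $y\in B(a,3R)$, let $\mathrm{av}_y$ denote the average over its present neighbors, and put
$$m(y)=\mathrm{av}_y(\psi^2),\qquad\hat\psi(y)=-\frac{\mathrm{av}_y\psi}{\lambda-1},\qquad m_*=\max_{y\in U_a}m(y).$$
The equation $K\psi=0$ says that $\psi=\hat\psi$ at present points. Every point of $V_a$ neighbors a switch of $U_a$, so $\|\psi\|_{V_a}^2\le CN^2m_*$. It suffices to prove $m_*\le C\delta$, and we may assume $m_*>0$.

We first show that, for small $\zeta$, some $y\in U_a$ satisfies
$$|m(y)-\hat\psi(y)^2|\ge c_0m_*. \tag{9}$$
The constants in this argument do not depend on $\zeta$. Regularity and Cauchy–Schwarz, applied to the symmetric difference of two neighborhoods, give
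$$|\hat\psi(y)-\hat\psi(y')|^2\le C\big(\zeta+\mathrm{dist}(y,y')\big)\big(m(y)+m(y')\big). \tag{10}$$
Also $m(x)\le Cm_*$ whenever $B(x,s/4)\subset B(a,3R)$ with $C\zeta\le s\le1$. Indeed, choose switches near the sphere of radius $s/8$ about $x$, in a fixed finite net of directions. Their neighborhoods cover $B(x,1)$.

Suppose (9) fails, and let $y\in U_a$ have $m(y)\ge pm_*$ with $2c_0\le p\le1$. Then $\hat\psi(y)^2\ge pm_*/2$. Take $s=cp$ small. Within distance $s$ of $y$, there is a ball of radius $s/4$ at depth at least $s/4$ in $B(a,3R)$. If $\zeta\ll s$, then (10) gives $\psi^2\ge pm_*/4$ at all fixed points of that ball. Hence
$$m(y')\ge cp^{d+1}m_*\qquad\text{for all }y'\in U_a\text{ within distance }\tfrac12\text{ of }y.$$
Start at a maximizer of $m$ and repeat this $O(R)$ times. We obtain $m\ge p_1m_*$ and $\hat\psi^2\ge p_1m_*/2$ throughout $U_a$. Here $p_1>0$ is independent of $c_0$ and $\zeta$, provided these are small enough in terms of $p_1$.

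By (10), $\hat\psi$ then has one strict sign on all candidates in $B(a,2R)$. So does $\psi$ on the present ones. This contradicts the minus sign in the definition of $\hat\psi$ near $a$, and proves (9).

Now flip the switch $y$ given by (9). We have $\|\Delta\|\le C/\sqrt\kappa$, and $\psi$ has squared norm at most $C\kappa m_*$ on the support of $\Delta$. Thus (7) gives $\|\xi\|^2_{V_a}\le C(m_*+\delta)$. At $y$, one of the two solutions vanishes and the other equals its hatted value. Direct substitution gives
$$\Delta(\psi,\psi')=\pm\frac{(\lambda-1)\deg(y)}{\kappa}\Big(\mathrm{av}_y(\psi\psi')-\hat\psi(y)\hat\psi'(y)\Big).$$
Insert $\psi'=\psi-\xi$, and use $\mathrm{av}_y(\xi^2)\le C(m_*+\delta)/\kappa$. Then (7) and (9) give $c_0m_*\le C\delta+Cm_*/\sqrt\kappa$. Since $\kappa\ge N_0$, we conclude that $m_*\le C\delta$.

**Step 5: counting.** Let $\tau^2$ be the right side of (8), and put $Y_\sigma=\{x\in\partial S:|\psi_\sigma(x)|>\tau\}$. The hypothesis on $w$ ensures $\tau|\partial S|^{1/2}b/\sqrt g\le\frac12$. By (6),
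$$1\le\|f\|_{Y_\sigma}/\sqrt g+\tfrac12 .$$
Hence the probability measure $\pi(x)=f(x)^2/\|f\|^2$ satisfies $\pi(Y_\sigma)\ge g^2/(4b^2)$ for every $\sigma\in\Sigma$.

For each $x\in\partial S$, fix a rim cell $a(x)$ with $x\in V_{a(x)}$. Independently of $\sigma$, sample $x$ from $\pi$, and then $y$ uniformly from $U_{a(x)}$. By (8) and $|U_a|\le CN$,
$$\mathbb P(\sigma\in\Sigma,\ \sigma^y\notin\Sigma)\ge(c/N)\,\mathbb P(\Sigma).$$
Flipping a given bit changes probabilities by a bounded factor, so the left side is at most $C\,\mathbb P(\Sigma^c)$. Therefore $\mathbb P(\Sigma^c)\ge c/N$. By Lemma B.2(a), the charge drops on $\Sigma^c$. ∎

### B.4. Iterating over Scales

In this subsection, distances count steps between cells. Put
$$\ell_0=\lceil N^2\rceil,\qquad\ell_{k+1}=\ell_k^{d+10},\qquad\rho_k=2\ell_k^{d+8}.$$

Let $\mathcal E_0$ be the set of wild cells. Given $\mathcal E_k$, call an island *settled* if it has diameter at most $\ell_k$ and is neutral. Let $\mathcal A_k$ be the union of the other islands. Obtain $\mathcal E_{k+1}$ by adding to $\mathcal E_k$ the $\ell_k^{d+7}$-fold enlargement of $\mathcal A_k$, taken relative to $\mathcal E_k$. One enlargement advances at most $\ell_k+2$ steps, so this enlarged set lies within $\rho_k$ of $\mathcal A_k$.

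Let $\mathcal F_k$ record the environment, $\mathcal E_k$, and the bits it exposes. The set $\mathcal E_{k+1}$ is determined by $\mathcal F_k$. By induction, given $\mathcal F_k$, the unexposed bits are independent and have their original law.

Let $\mathcal T_0$ be the set of cells within $\ell_0$ of a wild cell. Call $a$ *$k$-crowded* if, within $2\ell_{k+1}$ of $a$, there are $\ell_k$ cells of $\mathcal T_k$ at pairwise distances greater than $10\ell_k$. Let $\mathcal T_{k+1}$ consist of $\mathcal A_{k+1}$ and the $k$-crowded cells.

**Lemma B.4.** *(a) For $k\ge1$, we have $\mathbb P(a\in\mathcal T_k)\le e^{-\ell_{k-1}}$.*

*(b) If $\ell\ge\ell_k^2$ and no cell of $\mathcal T_k$ lies within $\ell$ of $a$, then every path from $a$ to distance $\ell$ contains at least $\ell/3$ cells outside $\mathcal E_k$.*

*Proof.* (a) By induction, membership in $\mathcal E_k$ is determined by the data of cells within $\ell_k$. Membership in $\mathcal A_k$ or $\mathcal T_k$ is determined by the data within $3\ell_k$. For the induction, note that $\rho_k+3\ell_k\le\ell_{k+1}$, and that an island of diameter greater than $\ell_k$ is recognized within $\ell_k+1$ steps. Put $p_k=\sup_a\mathbb P(a\in\mathcal T_k)$. By independence, $a$ is $k$-crowded with probability at most $(A(2\ell_{k+1})^dp_k)^{\ell_k}$.

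Suppose $a$ is not $k$-crowded. The part of $\mathcal T_k$ within $2\ell_{k+1}$ of $a$ is then covered by fewer than $\ell_k$ balls of radius $10\ell_k$. Consequently:

$(*)$ The cells within $\ell_{k+1}$ of $a$ and within $\rho_k$ of $\mathcal T_k$ have distances from $a$ in a union of fewer than $\ell_k$ intervals, each of length $2\rho_k+20\ell_k$.

If $a\in\mathcal A_{k+1}$, its island $S'$ is a component of the enlargement of $\mathcal A_k$. By $(*)$ and connectedness, $S'$ lies within $\ell_{k+1}/2$ of $a$. So it can be unsettled only by having positive charge.

Enlargement commutes with unions. Hence $S'$ is the $\ell_k^{d+7}$-fold enlargement of $S=\mathcal A_k\cap S'$, and every island absorbed along the way is settled. These sets, and the event of being $k$-crowded, are determined by $\mathcal F_k$. By (2),
$$q(S)\le CN\,\ell_k(10\ell_k)^d\le\ell_k^{d+3}.$$

Apply Proposition B.3 successively $\ell_k^{d+6}$ times with $w=\ell_k$, revealing bits as they become exposed. Its hypothesis on $w$ holds because all boundaries have size at most $CN\ell_{k+1}^d$. The charge never increases. While it is positive, each application lowers it with conditional probability at least $1/\ell_k$.

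Divide the applications into $\ell_k^{d+3}$ batches of size $\ell_k^3$. If $q(S')>0$, some batch fails to lower a positive charge. Thus
$$p_{k+1}\le\big(A(2\ell_{k+1})^dp_k\big)^{\ell_k}+\ell_k^{d+3}e^{-\ell_k^2}.$$
Initially, $p_0\le C\ell_0^de^{-cN}$. For large $N_0$, induction gives $A(2\ell_{k+1})^dp_k\le e^{-2}$ and $p_{k+1}\le e^{-\ell_k}$.

(b) It suffices to consider self-avoiding paths. Put $\gamma_0=1$ and $\gamma_{k+1}=\gamma_k-7/\ell_k$, so that $\gamma_k\ge\frac12$. We claim that a path from $a\notin\mathcal T_k$, stopped on reaching distance $\ell_k$, has at least $\gamma_k\ell_k$ cells outside $\mathcal E_k$. This is clear for $k=0$.

For $a\notin\mathcal T_{k+1}$, divide the ball of radius $\ell_{k+1}$ into shells of $2\ell_k+1$ consecutive radii. Discard the incomplete shell and all shells containing a cell within $\rho_k$ of $\mathcal T_k$. By $(*)$, their total width is at most $6\ell_k^{d+9}$.

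In every remaining shell, $\mathcal E_{k+1}$ agrees with $\mathcal E_k$. Follow the path forward and backward from a visit to the middle sphere. This gives at least $2\gamma_k\ell_k-1$ cells outside $\mathcal E_k$ in that shell. Summing over shells proves the claim. The same count in the ball of radius $\ell$ proves (b). ∎

### B.5. The Estimate at One Frequency

A neutral island may still hide an approximate eigenvector. The next lemma handles this. It combines the observability matrix of linear systems theory with an integrality argument as in Lück (1994).

**Lemma B.5.** *Let $\Omega$ be a vertex set with at most $v$ vertices within two edges of it, where $v\ge\max(2,\lambda)$. If $u$ is supported in $\Omega$ and orthogonal to all eigenvectors of $\mathbf H$ supported in $\Omega$, then*
$$\|u\|\le e^{Cv^4}\|(\mathbf H-\lambda)u\| .$$

*Proof.* Put $\psi=\mathbf M^{-1/2}u$. Let $G$ and $G'$ be the $(\Omega,\Omega)$ and $(\Omega^c,\Omega)$ blocks of $v!\,\mathbf M^{-1}\mathbf L$. Both are integer matrices. Stack the matrices $G'G^j$, for $0\le j<v$, to form $O$.

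By Cayley–Hamilton, $\ker O$ is $G$-invariant. Since $G$ is self-adjoint for the $\mathbf M$-weighted inner product, $\mathbf M^{1/2}\ker O$ is spanned by eigenvectors of $\mathbf H$ supported in $\Omega$. Hence $\mathrm{dist}(\psi,\ker O)\ge\|u\|/\sqrt v$.

We have $\|O\|\le e^{Cv^3}$, and the product of the nonzero eigenvalues of $O^\top O$ is a positive integer. Therefore $\|O\psi\|\ge e^{-Cv^4}\|u\|$. On the other hand, with $\mu=v!\,\lambda$,
$$G'G^j\psi=\mu^jG'\psi+\sum_{i<j}\mu^iG'G^{j-1-i}(G-\mu)\psi .$$
This gives $\|O\psi\|\le e^{Cv^3}\|(\mathbf H-\lambda)u\|$. ∎

For a ball $B(z,t)$, let $\mathcal D$ be the span of all eigenvectors of $\mathbf H$ supported in it. Let $\Pi_\lambda$ be the orthogonal projection onto
$$\{u\in\ell^2(B(z,t+1)):u\perp\mathcal D,\ (\mathbf H-\lambda)u=0\text{ on }B(z,t)\},$$
and put $\theta(\lambda)=\sum_{x\in B(z,1)}\|\Pi_\lambda\delta_x\|^2$. For a small constant $\gamma>0$, we define two properties.

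- The ball is *$\lambda$-opaque* if $\theta(\lambda)<e^{-\gamma t}$.
- The ball is *$\lambda$-split* if there is $\Omega\subset B(z,t/10)$ such that every $\lambda$-eigenvector $u$ supported in $B(z,t)$ vanishes on $B(z,1)\setminus\Omega$ and satisfies $(\mathbf H-\lambda)(\mathbf 1_\Omega u)=0$.

Both depend only on the vertices in $B(z,t+2)$.

**Proposition B.6.** *There are $\beta,\gamma,C>0$, independent of $\lambda\in J$, such that for $t\ge N^C$, the ball $B(z,t)$ is $\lambda$-opaque and $\lambda$-split with probability at least $1-e^{-t^\beta}$.*

*Proof.* Let $k\ge1$ be maximal with $\ell_k\le t^{1/(6d+6)}$. Then $\ell_{k-1}$ is at least a fixed positive power of $t$. By Lemma B.4(a) and Poisson tails, the following holds with probability at least $1-e^{-t^\beta}$: no cell $a\in B(z,2t)$ lies in $\mathcal T_k$, and each has at most $\ell_k$ candidates in $B(a,6R)$. Assume this, and take islands and enlargements relative to $\mathcal E_k$.

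Let $S$ be the smallest closed set containing the cell nearest to $z$. It has diameter at most $2\ell_k+2$, and $B(z,1)\subset V(S)$. Lemma B.2(a), starting from the empty set, gives $q(S)=0$. Let $\Omega$ be the set of graph vertices in $S^\circ$. Lemma B.5 applies to it with $v=\lfloor t^{1/5}\rfloor$.

Let $u$ be a unit vector in the range of $\Pi_\lambda$, and extend $\psi=\mathbf M^{-1/2}u$ by zero to the other candidates. By Lemma B.4(b), $V(S_j)\subset B(z,t)$ for $j=\lfloor t/(100R)\rfloor$. So $\psi\in\mathcal H(S_j)$.

The energies $K_{S_i}(\psi)$ are nonnegative. By (4), they grow by at least the factor $1+g/b$ at each step, and $K_{S_{j-1}}(\psi)\le b$. Hence
$$g\|\psi\|^2_{W(S)}\le K_{S_1}(\psi)\le e^{-ct}.$$

The vector $(\mathbf H-\lambda)(\mathbf 1_\Omega u)$ is supported in $V(S)$, where it equals $-(\mathbf H-\lambda)(\mathbf 1_{\Omega^c}u)$. A vertex outside $\Omega$ that lies in or neighbors $V(S)$ belongs to $W(S)$. So this vector has norm at most $e^{-ct}$, with a smaller $c$. Since $u\perp\mathcal D$, Lemma B.5 gives
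$$\|\mathbf 1_\Omega u\|\le e^{Ct^{4/5}-ct}.$$
Finally, $B(z,1)\subset\Omega\cup W(S)$, and it has at most $t$ vertices. This proves opacity.

Now let $u$ be a $\lambda$-eigenvector supported in $B(z,t)$. Let $S'$ be the smallest closed set containing every cell whose $V_a$ meets $B(z,t)$. All islands of $S'$ are neutral, and $K_{S'}(\psi)=0$. By (3), $\psi$ vanishes on $V_a$ for every $a\notin\mathcal E_k$, and hence on $W(S)$. The preceding computation now gives $(\mathbf H-\lambda)(\mathbf 1_\Omega u)=0$. So the ball is split. ∎

### B.6. Proofs of the Main Results

We pass to all frequencies using the rational dependence on $\lambda$, in the spirit of Elgart et al. (2011).

**Lemma B.7.** *Let $J'\subset J$ be a compact interval, with $t\ge N^C$ throughout $J'$. If $\mathrm{dist}(z,z')\ge3t$, the probability that some $\lambda\in J'$ makes both $B(z,t)$ and $B(z',t)$ non-opaque is at most $C(1+\kappa t^d)e^{-t^\beta}$.*

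*Proof.* Consider the map
$$T_\lambda:\ell^2(B(z,t+1))\ominus\mathcal D\to\ell^2(B(z,t))\ominus\mathcal D,\qquad T_\lambda u=((\mathbf H-\lambda)u)|_{B(z,t)}.$$
It is onto for every real $\lambda$. Indeed, a vector orthogonal to its range would be an eigenvector supported in $B(z,t)$ and orthogonal to $\mathcal D$. Thus $\Pi_\lambda=\mathbf I-T_\lambda^\top(T_\lambda T_\lambda^\top)^{-1}T_\lambda$ on $\mathcal D^\perp$.

If the ball has $m$ vertices, $\theta$ is therefore a ratio of polynomials of degree at most $2m$, with no real poles. The non-opaque frequencies in $J'$ form at most $2m+1$ closed intervals.

If the non-opaque sets of the two balls meet, a left endpoint of one set lies in the other. The two sets are independent. Condition on one ball and apply Proposition B.6 at each of its left endpoints. Then exchange the balls. ∎

**Proof of Theorem 3.1.** Fix a compact $J'\subset J$, and a lattice of centers whose unit balls cover $\mathbb R^d$. By Lemma B.7 and Borel–Cantelli, almost surely the following holds for every center $z_0$ and all but finitely many centers $z$. With $t=|z-z_0|/3$, no $\lambda\in J'$ makes both $B(z_0,t)$ and $B(z,t)$ non-opaque. Also, $B(0,t)$ has $O(t^d)$ vertices.

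Let $u\ne0$ be a polynomially bounded solution of $\mathbf Hu=\lambda u$, with $\lambda\in J'$, that is orthogonal to every finitely supported eigenvector. Choose $z_0$ so that $u$ does not vanish on $B(z_0,1)$. Then $B(z_0,t)$ is non-opaque for all large $t$. Hence $B(z,t)$ is opaque for all distant $z$, and $u$ decays exponentially.

Let $\mathcal D_\infty$ be the closed span of the finitely supported eigenvectors. Gram–Schmidt within each eigenvalue gives it an orthonormal basis of such eigenvectors. It remains to treat $\mathcal D_\infty^\perp$, for which we use the standard generalized eigenfunction expansion.

Let $\mu_{xy}$ be the matrix entries of the spectral measure of $\mathbf H$ on $\mathcal D_\infty^\perp$. Put $\mu=\sum_x(1+|x|)^{-d-1}\mu_{xx}$, a finite measure. For $\mu$-almost every $\lambda$, each function $x\mapsto(d\mu_{xy}/d\mu)(\lambda)$ is a polynomially bounded solution, orthogonal to all finitely supported eigenvectors. At least one of these functions is nonzero.

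So $\mu$-almost every $\lambda\in J'$ is an eigenvalue. Eigenvalues are countable, so $\mu$ is atomic on $J'$. The corresponding eigenvectors in $\mathcal D_\infty^\perp$ decay exponentially by the argument above. Exhausting $J$ by compact intervals finishes the proof. ∎

**Proof of Theorem 3.2.** With probability tending to one, there are at most $2n$ vertices and all degrees are at most $\frac12\log^2n$. We may therefore work in $J'=J\cap[0,\log^2n]$. Choose $O(n)$ centers whose unit balls cover $X$, and let $t$ be a large power of $\log n$. With probability tending to one, two further statements hold.

1. For each $\lambda\in J'$, any two centers of non-opaque balls of radius $t$ are less than $3t$ apart.
2. If $\mathrm{dist}(z,z')\ge20t$ and $B(z',t)$ supports an eigenvector with eigenvalue $\lambda\in J'$, then $B(z,10t)$ is $\lambda$-split.

The first follows from Lemma B.7. For the second, condition on $B(z',t+2)$. The number of possible eigenvalues is at most its number of vertices, and Proposition B.6 applies to each.

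Call an eigenvector *small* if it is supported in $B(z,t)$ for some center $z$. We split each eigenspace into the span of its small eigenvectors and the orthogonal complement of that span.

*The complement.* Let $u$ be a unit vector in it. If $x\in B(z,1)$ and $B(z,t)$ is opaque, then
$$|u(x)|\le e^{-\gamma t/2}\sqrt{2n}\max_{B(x,t+2)}|u|\le e^{-\gamma t/3}\max_{B(x,t+2)}|u| .$$
This is impossible at a maximizer $z_u$ of $|u|$. By statement 1, it therefore holds whenever $\mathrm{dist}(x,z_u)\ge3t+2$. Iterating gives the required decay beyond distance $10t$. Any orthonormal basis of the complement will do.

*The span of small eigenvectors.* Call a $\lambda$-eigenvector *minimal* if no nonzero $\lambda$-eigenvector has strictly smaller support. By successive cancellation of coordinates, each eigenvector is a combination of minimal ones supported inside its own support. Link two minimal small $\lambda$-eigenvectors when their supports meet. We claim that each resulting cluster has diameter at most $50t$.

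Otherwise, a cluster has a member supported in $B(z',t)$ and a member meeting $B(z,1)$, with $\mathrm{dist}(z,z')\ge20t$. Take the set $\Omega\subset B(z,t)$ provided by statement 2. The second member meets $\Omega$. Any member meeting $\Omega$ is supported in $B(z,10t)$, and hence in $\Omega$ by minimality. The whole cluster then lies in $\Omega$, a contradiction.

Different clusters have disjoint supports. Choosing an orthonormal basis in the span of each cluster completes the required basis.

Each basis vector has at least half of its squared norm in a ball of radius $50t$. That ball has $O(t^d\log^2n)$ vertices, so Cauchy–Schwarz gives the bound on $\mathrm{loc}(u)$. ∎

**Proof of Corollary 4.1.** Expand $h(\mathbf H)_{xy}=\sum_uh(\lambda_u)u(x)u(y)$ in this basis. For each $u$, one of $x,y$ lies at distance at least $\frac12\mathrm{dist}(x,y)$ from $z_u$. The sum is therefore at most $2n\,e^{-c\,\mathrm{dist}(x,y)/2}$ in absolute value. Adjusting $c$ and $C$ absorbs the factor $2n$. ∎
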